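# The Optimal Generalization Bound for Personalized Attribute Preference Learning via Multi-task AUC Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Xu, Cao and Huang (2019) learn personalized attribute preferences by splitting the weights of each user into a common, a group and a personalized factor. Their generalization bound charges every user for the norm of the entire model, so it shows no benefit from sharing. In this paper, we determine the best possible bound for their model up to an absolute constant. The result holds for every dimension, rank and list of sample sizes, and assumes only that the features are bounded. The upper bound holds for all constraint radii. The matching lower bound holds whenever the common and group factors can each give every user a weight vector of unit norm.

For example, take $U$ users with $m$ minority-class annotations each, and a rank-$\kappa$ group factor with typical column norm $B\ge1$. In high dimension, this factor contributes $\min\{B,\sqrt\kappa\}/\sqrt m+B\sqrt{\kappa/(Um)}$ per user. The original bound gives $B^2U/\sqrt m$, and later norm-based bounds give at best $B/\sqrt m$ in the worst case.

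## Introduction

Annotators often disagree about attributes such as *fashionable* or *formal*. Yang et al. (2019) therefore treat each annotator as a ranking task. Their model adds a consensus vector, a nearly low-rank group matrix and a column-sparse personal matrix, and is trained with a squared surrogate of the Area Under the ROC Curve (AUC). Its statistical guarantee, their Theorem 3, bounds the expected mis-ranking loss by the training loss plus a remainder. Two issues are left open.

The first is the value of sharing. The remainder is the one obtained by treating the users separately, and its per-user value grows as users with comparable weights are added. It does not say what each factor costs, or how users with many annotations help those with few.

The second is optimality. Later multi-task bounds either count parameters or measure norms. The former depend on the dimension, while the latter lose the benefit of low rank on unfavorable distributions. Neither approach identifies the correct remainder for this model.

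Our contributions are as follows. a) We prove an upper bound that prices each factor separately, for arbitrary sample sizes and with no logarithm other than $\ln(1/\delta)$. b) We prove a matching lower bound for the same inequality. c) We show that the confidence term of the original theorem is invalid, and give the correct one.

## Related Work

**AUC generalization.** Wu, Li and Yin (2023) prove imbalance-aware Macro-AUC bounds for multi-label learning. For weights of norm $B$, these have order $B/\sqrt m$ per task. Shao and Wu (2025) extend the localized analysis of Yousefi et al. (2018) to dependent pairs, and obtain faster excess-risk rates under a variance condition and spectral decay. We make neither assumption.

**Multi-task learning.** The closest results concern a shared $\kappa$-dimensional subspace. Let $\lambda$ be the top eigenvalue of the pooled covariance. Maurer and Pontil (2013) obtain the order $B\sqrt{\kappa\lambda/m}+B\sqrt{\kappa\ln(Um)/(Um)}$. Maurer, Pontil and Romera-Paredes (2014, 2016) give variants, all of which retain the first term. Aliakbarpour et al. (2024) show that the corresponding halfspaces have VC dimension $\Theta(\kappa d+\kappa U)$. Sharp estimation rates for related models are known under regularity assumptions on the data (Duan and Wang 2023; Tian, Gu and Feng 2023; Cai, Chakraborty and Kpotufe 2026). In contrast, our rate is distribution-free and is sharp jointly in the norms, the rank, the dimension and the individual sample sizes.

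**Techniques.** The reduction to independent pairs is due to Hoeffding (1963). Spectral truncation is standard in localized analysis (Bartlett, Bousquet and Mendelson 2005). Our Lemma 2 follows Maurer (2016) in deriving a chain rule from majorizing measures. Lemma 4 uses the Gaussian averaging behind the little Grothendieck inequality, together with the bound for a union of classes used by Maurer et al. (2014). The additional idea here is to truncate according to the column norms of the hypothesis. We then count parameters in the leading directions and measure norms in the rest.

## Model Formulation

### Notations

The symbols $\lesssim$ and $\asymp$ hide absolute constants only, and $x\wedge y=\min\{x,y\}$. For a matrix $G$, $G^{(i)}$ is its $i$th column and $\sigma_1(G)\ge\sigma_2(G)\ge\cdots$ are its singular values. For $a\in\mathbb R^U$, $a_I$ is $a$ with the entries outside $I$ set to zero. We write
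$$K_p=\{b\in\mathbb R_+^U:\|b\|_p\le1\},\qquad h_{\mathcal A}(a)=\max_{b\in\mathcal A}\langle a,b\rangle .$$

### Problem Settings

Let $d\ge2$ and $1\le\kappa\le d\wedge U$. User $i$ provides $n_{+,i}\ge1$ positive instances from $\mathcal D_{+,i}$ and $n_{-,i}\ge1$ negative instances from $\mathcal D_{-,i}$. All instances are independent and lie in the unit ball of $\mathbb R^d$. A different feature radius is handled by rescaling the weights. Put
$$m_i=n_{+,i}\wedge n_{-,i},\qquad a_i=m_i^{-1/2}.$$

The weights are $W^{(i)}=\theta+G^{(i)}+P^{(i)}$, with parameters in the set of Yang et al.:
$$\Theta=\Big\{(\theta,G,P):\ \|\theta\|_2\le\psi_1,\ \ \sum_{j>\kappa}\sigma_j^2(G)\le\psi_2,\ \ \sigma_1(G)\le\sigma,\ \ \sum_i\|P^{(i)}\|_2\le\psi_3\Big\}.$$
We allow $\sigma=\infty$, and set $\zeta=\psi_1+\sqrt{\psi_2+\kappa\sigma^2}+\psi_3$.

For a positive–negative pair of user $i$, let $t=\langle W^{(i)},x_+-x_-\rangle$. The AUC loss is $R_i(W)=\mathbb P(t<0)+\frac12\mathbb P(t=0)$. The training loss $\mathcal L_i(W)$ is the average of $(1-t)^2$ over all $n_{+,i}n_{-,i}$ training pairs. Let $R=\sum_iR_i$ and $\mathcal L=\sum_i\mathcal L_i$.

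**Definition 1.** For $\delta\in(0,1)$, the *optimal remainder* $\varepsilon^*$ is the least $\varepsilon\ge0$ such that, for every choice of distributions, with probability at least $1-\delta$,
$$R(W)\le\mathcal L(W)+\varepsilon\qquad\text{for all }(\theta,G,P)\in\Theta .$$

Write $\tilde m_i=n_{+,i}n_{-,i}/(n_{+,i}+n_{-,i})\in[m_i/2,m_i]$. Theorem 3 of Yang et al. asserts that
$$\varepsilon^*\le 8\sqrt2\,\zeta(1+\zeta)\sum_i\frac1{\sqrt{\tilde m_i}}+10\sqrt2\,\zeta(1+\zeta)\sqrt{\frac{\ln(2/\delta)}{\sum_i\tilde m_i}} .\tag{1}$$

## Theoretical Analysis

*The proofs of both theorems are given in the Supplementary Materials.*

### Generalization Bound

Each source of error has a budget that can be distributed among the users. Define $\mathcal B_j$ as the set of $b\in\mathbb R_+^U$ obeying the limits in the corresponding row below. A dash means no limit.

| Set | Source of error | $\ell_\infty$ limit | $\ell_2$ limit | $\ell_1$ limit |
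|---|---|---|---|---|
| $\mathcal B_0$ | confidence | – | $(1\wedge\zeta)\sqrt{\ln(1/\delta)}$ | – |
| $\mathcal B_1$ | common factor | – | $\psi_1\wedge\sqrt d$ | – |
| $\mathcal B_2$ | spectral tail of $G$ | $\sigma\wedge\sqrt d$ | $\sqrt{\psi_2}\wedge\sigma\sqrt d$ | – |
| $\mathcal B_3$ | coordinates in the group subspace | $\sigma\wedge\sqrt\kappa$ | $\sigma\sqrt\kappa$ | – |
| $\mathcal B_4$ | choice of the group subspace | $\sigma\wedge\sqrt d$ | $\sqrt{\kappa d}$ | $\kappa\sigma$ |
| $\mathcal B_5$ | personalized directions | $\sqrt d$ | – | $\psi_3$ |
| $\mathcal B_6$ | choice of personalized users | $1$ | $\psi_3$ | – |

Put $\mathcal B=\mathcal B_0+\dots+\mathcal B_6$ and
$$\Gamma=\max_{b\in\mathcal B}\ \sum_{i=1}^U\min\Big\{1,\frac{b_i}{\sqrt{m_i}}\Big\}.$$

**Theorem 1 (Upper Bound).** *For all radii, all sample sizes and all $\delta\in(0,1)$, we have $\varepsilon^*\lesssim\Gamma$. In particular,*
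$$\varepsilon^*\lesssim\Big(\psi_1+\sqrt{\psi_2}+\sqrt{\ln\tfrac1\delta}\Big)\|a\|_2+\sqrt\kappa\,\|a\|_1+\min\big\{\kappa\sigma\|a\|_\infty,\sqrt{\kappa d}\,\|a\|_2\big\}+\psi_3\|a\|_\infty .$$

**Remark 1.** Every vector in $\mathcal B_1,\dots,\mathcal B_6$ has entries at most $\zeta$. These sets therefore contribute at most $6\zeta\|a\|_1$ to $\Gamma$. Up to a constant, our complexity term always improves the one in (1) by at least a factor $1+\zeta$.

**Remark 2.** The confidence term in (1) cannot be retained. Its derivation uses $\sum_i1/\tilde m_i\le1/\sum_i\tilde m_i$, which fails for $U\ge2$.

For a counterexample, take $U=2$, finite radii with $\psi_1=1$, orthonormal vectors $e_0,e_1$, and $W^{(i)}=\theta=0.4e_0+0.5e_1$. All negatives equal $-e_0$. The positives are uniform on $\{\pm e_1\}$ for user 1 and equal $e_1$ for user 2. Let $n_{+,i}=n_{-,i}=m_i$. With probability $2^{-m_1}$ all sampled positives equal $e_1$, and then $R-\mathcal L=0.48$. Now fix a large $m_1$ and $\delta<2^{-m_1}$, and let $m_2\to\infty$. The right side of (1) falls below $0.48$.

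**Remark 3.** The training objective of Yang et al. is
$$\mathcal L+\lambda_1\|\theta\|_2^2+\lambda_2\sum_{j>\kappa}\sigma_j^2(G)+\lambda_3\sum_i\|P^{(i)}\|_2 .$$
It equals $U$ at zero and does not penalize $\sigma_1(G)$. Theorem 1 nevertheless covers every iterate of any descent method started at zero. It suffices to take $\psi_1^2=U/\lambda_1$, $\psi_2=U/\lambda_2$, $\psi_3=U/\lambda_3$ and $\sigma=\infty$.

### Optimality of the Bound

The surrogate loss asks for a margin of one. Once the common and group factors can reach this scale, Theorem 1 is sharp.

**Theorem 2 (Matching Lower Bound).** *Assume that $\psi_1\ge1$, $\kappa\sigma^2\ge U$ and $\delta\le1/10$. Then, for all sample sizes,*
$$\varepsilon^*\asymp\Gamma .$$
*If the assumption $\kappa\sigma^2\ge U$ is dropped, we still have $\Gamma\lesssim\varepsilon^*+\|a\|_1$.*

**Remark 4.** Under the assumptions of Theorem 2, let $m_i=m$, $\kappa\sigma^2=B^2U$ and $\psi_2\le U\sigma^2$. Let $d$ be large enough that the limits involving it are inactive. By symmetry and concavity, the maximum defining $\Gamma$ is attained at a constant vector. Hence
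$$\frac{\varepsilon^*}U\asymp\min\left\{1,\ \frac{B\wedge\sqrt\kappa}{\sqrt m}+\frac{\psi_1+\sqrt{\psi_2}+B\sqrt\kappa+\sqrt{\ln(1/\delta)}}{\sqrt{Um}}+\frac{\psi_3}{U\sqrt m}\right\}.$$
Here (1) gives at least $B^2U/\sqrt m$ per user. For the group factor alone, the later norm-based bounds give at best $B/\sqrt m$ in the worst case. When $B\ge\sqrt\kappa$, our rate for that factor is smaller by the order $(B\wedge\sqrt U)/\sqrt\kappa$. Compared with the VC bound, it replaces $d$ by $B^2$.

**Remark 5.** Theorem 2 concerns the uniform inequality in Definition 1. It does not exclude smaller bounds for particular distributions or particular algorithms.

## Conclusion

In this paper, we determine the optimal remainder in the generalization bound of the three-level AUC model, up to an absolute constant. Its form shows which costs are shared among users and which are paid by each user. The upper bound is unconditional. The exact order remains open when $\psi_1<1$ or $\kappa\sigma^2<U$.

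# Supplementary Materials

## Generalization Analysis

**Notations.** Let $\phi(t)=1\wedge(1-t)_+^2$. This function is nonincreasing and 2-Lipschitz, and $I_{[t\le0]}\le\phi(t)\le(1-t)^2$. It acts on vectors coordinatewise.

Fix vectors $z_{ij}$, for $i\le U$ and $j\le m_i$, of norm at most 2. For a class $\mathcal M$ of $d\times U$ matrices, let $S_I(\mathcal M)$ be the set of score vectors $(\langle M^{(i)},z_{ij}\rangle)_{ij}$, $M\in\mathcal M$, with the coordinates of users outside $I$ set to zero. We identify $\Theta$ with its class of matrices $W$.

With independent standard Gaussians $g_{ij}$, define
$$w(T)=\mathbb E\sup_{t\in T}\sum_{i,j}\frac{g_{ij}t_{ij}}{m_i},\qquad \operatorname{dist}(t,t')^2=\sum_{i,j}\frac{(t_{ij}-t'_{ij})^2}{m_i^2}.$$
The vectors $Z_i=m_i^{-1}\sum_jg_{ij}z_{ij}$ are independent centered Gaussians. Their covariances $C_i$ satisfy $\operatorname{tr}C_i\le4a_i^2$.

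We use the following published facts.

- **(F1)** Any $q\ge p$ polynomials of degree at most 2 in $p$ variables realize at most $(16eq/p)^p$ sign vectors in $\{-1,0,1\}^q$ (Warren's bound, in the form of Goldberg and Jerrum 1995).
- **(F2)** A $[0,1]$-valued class of pseudo-dimension at most $p$, with $p\ge1$, has an $L_2(\mu)$ cover of radius $\epsilon\le1$ and log-cardinality $\lesssim p\ln(2/\epsilon)$, for every probability measure $\mu$ (Haussler 1995). Adding a fixed function, or composing with a monotone function, does not increase pseudo-dimension (Anthony and Bartlett 1999, Chapter 11).
- **(F3)** Every bounded nonempty $H$ has subsets $H_l$ with $|H_0|=1$, $|H_l|\le2^{2^l}$ and $\sup_{y\in H}\sum_{l\ge0}2^{l/2}\operatorname{dist}(y,H_l)\lesssim w(H)$. Conversely, if $|T_0|=1$ and $\ln|T_l|\lesssim2^l$, then $w(T)\lesssim\sup_{t\in T}\sum_{l\ge0}2^{l/2}\operatorname{dist}(t,T_l)$ (Talagrand 2014, Chapter 2).
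- **(F4)** If $f_1,\dots,f_N$ are $\Lambda$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_nf_n\le\max_n\mathbb Ef_n+\Lambda\sqrt{2\ln N}$ (Boucheron, Lugosi and Massart 2013, Sections 2.5 and 5.4).

### Reduction to Independent Pairs

**Lemma 1.** *For every fixed set $J$ of users, with probability at least $1-\delta$,*
$$\sup_\Theta\sum_{i\in J}(R_i-\mathcal L_i)\lesssim\sup_z w\big(\phi(S_J(\Theta))\big)+h_{\mathcal B_0}(a_J).$$

*Proof.* For each user, match the first $m_i$ positives with the first $m_i$ negatives. The differences $z_{ij}$ are independent. Put
$$Y=\sup_\Theta\sum_{i\in J}\Big[\mathbb E\phi(\langle W^{(i)},z_{i1}\rangle)-\frac1{m_i}\sum_j\phi(\langle W^{(i)},z_{ij}\rangle)\Big].$$
Symmetrization and the comparison of Rademacher with Gaussian averages give $\mathbb EY\le\sqrt{2\pi}\sup_zw(\phi(S_J(\Theta)))$.

Scores have absolute value at most $2\zeta$, so the values of $\phi$ lie in an interval of length $\omega=1\wedge4\zeta$. The bounded-differences inequality gives, for $\lambda>0$,
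$$\mathbb Ee^{\lambda Y}\le\exp\big(\lambda\mathbb EY+\lambda^2\omega^2\|a_J\|_2^2/8\big).$$

An average over all pairs is the mean of the matched averages over all permutations within each class. Thus the supremum in the lemma is at most a mean of variables distributed as $Y$. By Jensen's inequality it obeys the same exponential moment bound. Chernoff's bound completes the proof. ∎

### A Chain Rule for Parameters and Norms

For an integer $p\ge1$, a *family of size $p$ on $I$* is a set of score vectors that vanish outside the users in $I$ and lie in a union of at most $e^p$ images of $\mathbb R^p$ under polynomial maps of degree at most 2. Sizes add under Minkowski sums. By (F1), such a family has pseudo-dimension less than $20p$, because $e^p(320e)^p<2^{20p}$.

Define
$$\operatorname{cost}(S)=\inf\Big\{w(H)+\sum_r\sqrt{p_r}\,\|a_{I_r}\|_2\Big\}.$$
The infimum is over inclusions $S\subset H+\sum_rF_r$ with finitely many terms, where $H$ is bounded and $F_r$ is a family of size $p_r$ on $I_r$. The sets $I_r$ may overlap. Since $w$ is additive under Minkowski sums, cost is subadditive.

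**Lemma 2.** $w(\phi(S))\lesssim\operatorname{cost}(S)$.

*Proof.* Fix an inclusion as above, and put $F=\sum_rF_r$ and $\rho_r=\|a_{I_r}\|_2$.

*Step 1: disjoint blocks.* Order the families so that $\rho_r/\sqrt{p_r}$ is nonincreasing, and let $N_r=p_1+\dots+p_r$. Set $c_q=\rho_r/\sqrt{p_r}$ for $N_{r-1}<q\le N_r$, and $c_q=0$ beyond the last $N_r$.

For $n\ge0$, let $V_n$ contain the users $i$ for which the last $r$ with $i\in I_r$ satisfies $2^n\le N_r<2^{n+1}$. These sets are disjoint, and the restriction of $F$ to $V_n$ is a family of size $2^{n+1}$. Moreover,
$$\|a_{V_n}\|_2^2\le\sum_{r:\,2^n\le N_r<2^{n+1}}p_rc_{N_r}^2\le2^{n+1}c_{2^n}^2 .$$
Since $(c_q)$ is nonincreasing,
$$\sum_n2^{n/2}\|a_{V_n}\|_2\lesssim\sum_n2^nc_{2^n}\le2\sum_qc_q=2\sum_r\sqrt{p_r}\,\rho_r.\tag{2}$$

*Step 2: covers for a fixed $y\in H$.* Fix $l\ge0$. We cover $\phi(y+F)$ block by block.

- On $V_n$ with $n<l$, (F2) gives a cover of radius $2^{n-l}\|a_{V_n}\|_2$ and log-cardinality $\lesssim2^n(l-n+1)$.
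- On $V_n$ with $n\ge l$, the zero vector is a cover of radius $\|a_{V_n}\|_2$.
- On the remaining users, the vector equals $\phi(y)$.

The product $T_l(y)$ of these covers has log-cardinality $\lesssim2^l$, and is a singleton for $l=0$. Its covering radius is at most
$$\eta_l=\sum_n(1\wedge2^{n-l})\|a_{V_n}\|_2 .$$
Summing two geometric series gives $\sum_l2^{l/2}\eta_l\lesssim\sum_n2^{n/2}\|a_{V_n}\|_2$.

*Step 3: chaining.* Take $H_l$ from (F3) and put $T_l=\bigcup_{y\in H_l}T_l(y)$. Then $|T_0|=1$ and $\ln|T_l|\lesssim2^l$. For all $y\in H$ and $f\in F$,
$$\operatorname{dist}(\phi(y+f),T_l)\le2\operatorname{dist}(y,H_l)+\eta_l .$$
Both parts of (F3), together with (2), give $w(\phi(S))\lesssim w(H)+\sum_r\sqrt{p_r}\rho_r$. ∎

### The Cost of Each Factor

We say that $\mathcal A\subset\mathbb R_+^U$ *controls* a matrix class $\mathcal M$ if $\operatorname{cost}(S_I(\mathcal M))\lesssim h_{\mathcal A}(a_I)$ for all $I$ and all $z$. On nonnegative vectors, the support functions of $K_\infty$, $K_2$ and $K_1$ are the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, respectively.

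**Lemma 3.** *The following facts hold.*

- *a) Matrices with column norms at most $s$ are controlled by $sK_\infty$. Matrices with Frobenius norm at most $r$ are controlled by $rK_2$.*
- *b) The class of all matrices is controlled by $\sqrt d\,K_\infty$.*
- *c) The class $\{\theta\mathbf 1^\top:\|\theta\|_2\le\psi_1\}$ is controlled by $\mathcal B_1$.*
- *d) Matrices of rank at most $\kappa$ are controlled by $\sqrt\kappa K_\infty+\sqrt{\kappa d}\,K_2$.*

*Proof.* For a), put all scores in $H$. The Gaussian process is $\sum_{i\in I}\langle M^{(i)},Z_i\rangle$. Cauchy–Schwarz bounds its expected supremum by $2s\|a_I\|_1$ and $2r\|a_I\|_2$, respectively.

For b), use one linear family of size $d$ for each user.

For c), either use one linear family of size $d$ on $I$, or put all scores in $H$ and use $\psi_1\mathbb E\|\sum_{i\in I}Z_i\|_2\le2\psi_1\|a_I\|_2$.

For d), sort $I$ by decreasing $a_i$ and cut it into consecutive batches $I_1,I_2,\dots$ of $d$ users, the last possibly smaller. Factoring the matrix shows that each batch gives a family of size $2\kappa d$. We have $\|a_{I_1}\|_2\le\|a_I\|_2$ and $\|a_{I_{n+1}}\|_2\le\|a_{I_n}\|_1/\sqrt d$. Summing over the batches proves the claim. ∎

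The next lemma supplies the dimension-free gain.

**Lemma 4.** *Let $r>0$.*

- *a) Matrices of rank at most $\kappa$ and Frobenius norm at most $r$ are controlled by $\sqrt\kappa K_\infty+r\sqrt\kappa K_1$.*
- *b) Matrices with $\sum_i\|P^{(i)}\|_2\le r$ are controlled by $K_\infty+rK_1$.*

*Proof.* It suffices to treat a set $I$ on which $\alpha/2<a_i\le\alpha$ for some $\alpha$. Indeed, a general $I$ splits into such groups with $\alpha=2^{-n}\|a_I\|_\infty$, $n\ge0$. The $\ell_1$ terms add over the groups, and the $\ell_\infty$ terms are bounded by a geometric series.

Let $u=|I|$, so that $\sqrt u\|a_I\|_2\le2\|a_I\|_1$. A *profile* is a vector $k=(k_i)_{i\in I}$ of positive integers with sum at most $2u$. There are $\binom{2u}u\le4^u$ profiles. All sums below are over $i\in I$.

*Proof of a).* Assign to a matrix $L$ the profile $k_i=1+\lfloor u\|L^{(i)}\|_2^2/r^2\rfloor$. Then $\|L^{(i)}\|_2\le r\sqrt{k_i/u}$.

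Put $\Sigma_k=\sum_i(k_i/u)C_i$, which has trace at most $8\alpha^2$. Let $Q_k$ project onto the orthogonal complement of its top $u\wedge d$ eigenvectors. Then $\sigma_1(Q_k\Sigma_kQ_k)\le8\alpha^2/u$. Split
$$L=(L-Q_kL)+Q_kL .$$

For fixed $k$, the columns of the first matrix lie in a fixed space of dimension at most $u$, and its rank is at most $\kappa$. Its restriction to $I$ is therefore a bilinear function of at most $2\kappa u$ variables. Taking the union over profiles, its scores form a family of size $2\kappa u$. This family contributes $\lesssim\sqrt\kappa\|a_I\|_1$ to the cost.

Let $H$ consist of the scores of the second matrices. For $s\in\{\pm1\}^I$, put
$$Y_{k,s}=\sum_is_i\sqrt{k_i/u}\;Q_kZ_i\ \sim\ \mathcal N(0,Q_k\Sigma_kQ_k).$$
Let $\Pi$ project onto the column space of $L$, and let $g'$ be an auxiliary standard Gaussian vector in $\mathbb R^d$. For every realization of the $Z_i$,
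$$
\begin{aligned}
\sum_i\langle L^{(i)},Q_kZ_i\rangle
&\le r\sum_i\sqrt{k_i/u}\;\|\Pi Q_kZ_i\|_2\\
&=r\sqrt{\pi/2}\;\mathbb E_{g'}\sum_i\sqrt{k_i/u}\;|\langle\Pi g',Q_kZ_i\rangle|\\
&=r\sqrt{\pi/2}\;\mathbb E_{g'}\max_s\langle\Pi g',Y_{k,s}\rangle\\
&\le r\sqrt{\pi\kappa/2}\;\max_s\|Y_{k,s}\|_2 .
\end{aligned}
$$
There are at most $8^u$ pairs $(k,s)$, so (F4) gives
$$\mathbb E\max_{k,s}\|Y_{k,s}\|_2\le\sqrt8\,\alpha+\sqrt{8\alpha^2/u}\,\sqrt{2u\ln8}\lesssim\alpha .$$
Hence $w(H)\lesssim r\sqrt\kappa\,\alpha$, as required.

*Proof of b).* Assign to $P$ the profile $k_i=1+\lfloor u\|P^{(i)}\|_2/r\rfloor$. Let $Q_{i,k}$ project onto the orthogonal complement of the top $k_i\wedge d$ eigenvectors of $C_i$.

For fixed $k$, the columns $P^{(i)}-Q_{i,k}P^{(i)}$ depend linearly on at most $2u$ variables in total. Over all profiles, their scores form a family of size $2u$, which contributes $\lesssim\|a_I\|_1$.

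For the remaining part,
$$\sum_i\langle P^{(i)},Q_{i,k}Z_i\rangle\le rf_k,\qquad f_k=\sum_i\frac{k_i}u\|Q_{i,k}Z_i\|_2 .$$
We have $\mathbb Ef_k\le4\alpha$. The squared Lipschitz constant of $f_k$, as a function of $(g_{ij})$, is at most
$$\sum_i\frac{k_i^2}{u^2}\cdot\frac{4\alpha^2}{k_i}\le\frac{8\alpha^2}u .$$
By (F4), $\mathbb E\max_kf_k\lesssim\alpha$. ∎

Different bounds may be best for different users. The next lemma combines them.

**Lemma 5.** *Let $\mathcal A_1,\dots,\mathcal A_n\subset\mathbb R_+^U$, with $n\le4$, be compact, convex and closed under decreasing coordinates within $\mathbb R_+^U$. Suppose that each contains a strictly positive vector and controls $\mathcal M$. Then their intersection $\mathcal A$ controls $\mathcal M$.*

*Proof.* The sets $\{b:|b|\in\mathcal A_j\}$ are convex bodies with zero in their interiors. The support function of their intersection is the infimal convolution of their support functions, and the infimum is attained. Hence
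$$a_I=\sum_ja^{j}\qquad\text{with}\qquad\sum_jh_{\mathcal A_j}(|a^{j}|)=h_{\mathcal A}(a_I).$$
Assign each $i\in I$ to an index $j$ with $|a_i^{j}|\ge a_i/n$. The resulting partition $(I_j)$ satisfies $\sum_jh_{\mathcal A_j}(a_{I_j})\le n\,h_{\mathcal A}(a_I)$. Finally, $S_I(\mathcal M)\subset\sum_jS_{I_j}(\mathcal M)$, and cost is subadditive. ∎

### Proof of Theorem 1

Use the singular value decomposition to write $G=L+T$, where $L$ retains the top $\kappa$ singular values. Both matrices have column norms at most $\sigma$, and
$$\|L\|_F\le\sigma\sqrt\kappa,\qquad\|T\|_F\le\sqrt{\psi_2}\wedge\sigma\sqrt d .$$
We apply Lemmas 3–5 to each factor. A factor with zero radius is absent, and a set with an infinite radius is omitted.

- The common factor is controlled by $\mathcal B_1$, and $T$ is controlled by $\mathcal B_2$.
- The factor $L$ is controlled by the intersection of
$$(\sigma\wedge\sqrt d)K_\infty,\quad\sigma\sqrt\kappa K_2,\quad\sqrt\kappa K_\infty+\sqrt{\kappa d}\,K_2,\quad\sqrt\kappa K_\infty+\kappa\sigma K_1 .$$
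For $b$ in this intersection, $b\wedge\sqrt\kappa\in\mathcal B_3$ and $(b-\sqrt\kappa)_+\in\mathcal B_4$, with the operations taken coordinatewise. So $\mathcal B_3+\mathcal B_4$ controls $L$.
- The factor $P$ is controlled by the intersection of $\sqrt dK_\infty$, $\psi_3K_2$ and $K_\infty+\psi_3K_1$. For $b$ in this intersection, $(b-1)_+\in\mathcal B_5$ and $b\wedge1\in\mathcal B_6$. So $\mathcal B_5+\mathcal B_6$ controls $P$.

Each user satisfies $R_i-\mathcal L_i\le1$. Subadditivity of cost and Lemmas 1 and 2 therefore give, for every fixed $J$,
$$\varepsilon^*\lesssim|J^c|+h_{\mathcal B}(a_J).\tag{3}$$

It remains to choose $J$. Since $1\wedge x=\min_{0\le\lambda\le1}(1-\lambda+\lambda x)$, the minimax theorem yields
$$\Gamma=\min_{\lambda\in[0,1]^U}\Big\{\sum_i(1-\lambda_i)+h_{\mathcal B}\big((\lambda_ia_i)_i\big)\Big\}.$$
For a minimizer $\lambda$, let $J=\{i:\lambda_i\ge1/2\}$. This set does not depend on the data, and the right side of (3) is at most $2\Gamma$.

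The explicit bound follows from $\Gamma\le\sum_jh_{\mathcal B_j}(a)$ and Hölder's inequality. ∎

## Optimality Analysis

**Notations.** Throughout this section, $\psi_1\ge1$ and $\delta\le1/10$. Fix a unit vector $e_0$ and let $V=e_0^\perp$, which has dimension $d-1\ge d/2$. A *$k$-frame* is a $d\times k$ matrix with orthonormal columns in $V$.

We need two more published facts.

- **(F5)** For a standard Gaussian matrix $\Xi$ with $\nu$ rows, $\mathbb E\sigma_1(\Xi\operatorname{diag}\beta)\le\sqrt\nu\|\beta\|_\infty+\|\beta\|_2$ (Chevet's inequality; Gordon 1985).
- **(F6)** There is an absolute $c_0\ge1$ such that, for independent uniform signs $\xi_n$, every vector $x$ and every $t>0$,
$$\mathbb P\Big(\langle\xi,x\rangle\ge c_0^{-1}\max\{\langle x,y\rangle:\|y\|_\infty\le1,\ \|y\|_2\le t\}\Big)\ge c_0^{-1}e^{-c_0t^2}$$
(Montgomery-Smith 1990).

The length of a standard Gaussian vector in $\mathbb R^\nu$ is independent of its direction and has mean at least $\sqrt\nu/2$. Thus (F5) and Jensen's inequality give, for independent uniform unit vectors $\omega_i\in\mathbb R^\nu$,
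$$\mathbb E\,\sigma_1\big([\beta_1\omega_1,\beta_2\omega_2,\dots]\big)\le2\big(\|\beta\|_\infty+\|\beta\|_2/\sqrt\nu\big).\tag{4}$$

### From Sign Patterns to a Generalization Gap

**Lemma 6.** *Let $A$ be a set of users, and give each $i\in A$ a possibly random $k_i$-frame $E_i$, with $k_i\ge1$ fixed. Suppose that for every fixed choice of $s_i\in\{\pm1\}^{k_i}$ the following holds with probability at least $19/20$: there is $(\theta',G,P)\in\Theta$, with all columns in $V$ and $\|\theta'\|_2\le\psi_1/2$, such that*
$$E_i^\top(\theta'+G^{(i)}+P^{(i)})=s_i/2\qquad(i\in A).$$
*Then $\varepsilon^*\ge Y/20$, where $Y=\sum_{i\in A}\big(1\wedge\sqrt{k_i/m_i}\big)$.*

*Proof.* We may assume $A$ is nonempty. Fix $0<\eta<1/2$. For $i\in A$, let $\xi$ be a uniform sign and $v$ an independent uniformly chosen column of $E_i$.

- If $n_{+,i}\le n_{-,i}$, take $x_+=\xi v$ and $x_-=-e_0$.
- Otherwise, take $x_+=e_0$ and $x_-=-\xi v$.

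In both cases the training loss is an average over $m_i$ independent differences $e_0+\xi v$. For $i\notin A$, take $x_+=0$ and $x_-=\eta e_0$.

Given a triple as in the hypothesis, set $\theta=\theta'+(1/2-\eta)e_0$. Then $(\theta,G,P)\in\Theta$. A user outside $A$ has score in $[-\eta,0)$, so $R_i-\mathcal L_i\ge-3\eta$. A user in $A$ has score $1-\eta$ if $\xi$ agrees with the entry of $s_i$ for the chosen column, and score $-\eta$ otherwise. In particular, $R_i=1/2$.

Let $D_{iq}$ be the sum of the sampled signs attached to column $q$ of $E_i$. The fraction of disagreements in the sample is $\frac12-\langle s_i,D_i\rangle/(2m_i)$. Therefore
$$R-\mathcal L\ge\sum_{i\in A}\frac{\langle s_i,D_i\rangle}{2m_i}-3\eta U.\tag{5}$$
Choose $s_i=\operatorname{sign}(D_i)$, with $\operatorname{sign}(0)=1$. These signs are independent of the frames. The sum in (5) becomes $X/2$, where $X=\sum_{i\in A}\|D_i\|_1/m_i$.

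With $\mu=m_i/k_i$, we have $\mathbb ED_{iq}^2=\mu$ and $\mathbb ED_{iq}^4\le\mu+3\mu^2$. Hölder's inequality gives
$$\mathbb E|D_{iq}|\ge\frac{\mu}{\sqrt{1+3\mu}}\ge\frac{\mu\wedge\sqrt\mu}2 ,$$
so $\mathbb EX\ge Y/2$. Also $\|D_i\|_1\le m_i$ and $\mathbb E\|D_i\|_1^2\le k_im_i$, so Minkowski's inequality gives $\mathbb EX^2\le Y^2$. By the Paley–Zygmund inequality,
$$\mathbb P(X\ge Y/10)\ge(4/5)^2/4=0.16 .$$

Hence $\sup_\Theta(R-\mathcal L)\ge Y/20-3\eta U$ with probability at least $0.16-0.05>\delta$. By averaging, this holds for some fixed choice of frames. Thus $\varepsilon^*\ge Y/20-3\eta U$, and we let $\eta\to0$. ∎

### Proof of Theorem 2

Let $\Phi(b)=\sum_i(1\wedge a_ib_i)$. This function is subadditive on $\mathbb R_+^U$. It therefore suffices to prove two statements:

1. If $\kappa\sigma^2\ge U$, then $\|a\|_1\lesssim\varepsilon^*$.
2. For every $j$ and every $b\in\mathcal B_j$, $\Phi(b)\lesssim\varepsilon^*+\|a\|_1$.

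In each construction we write $v_i=E_is_i/2$. Factors and columns that are not mentioned are zero.

**Proof of 1).** Let $\nu=\kappa\wedge(d-1)\ge\kappa/2$. Divide the users into $\nu$ groups of size at most $\lceil U/\nu\rceil\le4\sigma^2$. Assign orthonormal vectors in $V$ to the groups, and give each user the vector of its group as a 1-frame.

The matrix with columns $G^{(i)}=v_i$ has rank at most $\kappa$ and $\sigma_1(G)\le\frac12\sqrt{4\sigma^2}=\sigma$. Lemma 6 gives $\varepsilon^*\ge\|a\|_1/20$.

**Proof of 2).** For $\mathcal B_6$, we have $\Phi(b)\le\|a\|_1$.

For $\mathcal B_1,\dots,\mathcal B_5$, set $M=200$ and
$$A=\{i:b_i\ge M\},\qquad k_i=\lfloor b_i^2/M^2\rfloor,\qquad\beta_i=\|v_i\|_2=\frac{\sqrt{k_i}}2\le\frac{b_i}{2M}\quad(i\in A).$$
Then $\Phi(b)\le M\|a\|_1+\sqrt2MY$. It remains to verify the hypothesis of Lemma 6 in each case.

*The set $\mathcal B_1$.* Here $\sum_ik_i\le d/M^2\le d-1$, so the frames can be mutually orthogonal. Take $\theta'=\sum_iv_i$. Its norm is $\|\beta\|_2\le\psi_1/2$.

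*The set $\mathcal B_5$.* Each $k_i\le d-1$. Take arbitrary frames and $P^{(i)}=v_i$. The column norms sum to at most $\psi_3$.

*The sets $\mathcal B_2$ and $\mathcal B_3$.* Put $n=d$ in the first case and $n=\kappa$ in the second. In both cases, $\|b\|_\infty\le\sigma\wedge\sqrt n$ and $\|b\|_2\le\sigma\sqrt n$.

Fix a subspace of $V$ of dimension $\nu=n\wedge(d-1)\ge n/2\ge k_i$. Draw independent uniform frames in it, and set $G^{(i)}=v_i$. For fixed signs, these columns have independent uniform directions. By (4),
$$\mathbb E\sigma_1(G)\le(1+\sqrt2)\sigma/M .$$
Markov's inequality gives $\sigma_1(G)\le\sigma$ with probability at least $19/20$. The constraint on the trailing singular values holds because $\|G\|_F^2\le\psi_2$ in the first case and $\operatorname{rank}G\le\kappa$ in the second.

*The set $\mathcal B_4$.* Give user $i\in A$ the load $b_i/\sigma+b_i^2/d\le2$. The total load is at most $2\kappa$. Placing each user in the currently lightest of $\kappa$ bins leaves every bin with load at most 4. Thus each nonempty bin $I$ satisfies
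$$\sum_{i\in I}k_i\le\frac{4d}{M^2}\le d-1,\qquad\gamma_I:=\sum_{i\in I}\beta_i\le\frac{2\sigma}M .$$
Choose mutually orthogonal frames within each bin. Apply a uniform orthogonal transformation of $V$ to all frames in a bin, independently across bins. For $i\in I$, define
$$G^{(i)}=\sqrt{\beta_i}\sum_{j\in I}\frac{v_j}{\sqrt{\beta_j}} .$$
Then $E_i^\top G^{(i)}=s_i/2$. Moreover,
$$G=\sum_I\gamma_I\,\omega_Iq_I^\top ,$$
where the $\omega_I$ are independent uniform unit vectors in $V$, and the vectors $q_I=(\sqrt{\beta_i/\gamma_I})_{i\in I}$, extended by zero, are orthonormal. So $\operatorname{rank}G\le\kappa$, and (4) gives
$$\mathbb E\sigma_1(G)\le\frac{4\sigma}M\Big(1+\sqrt{\frac\kappa{d-1}}\Big)\le\frac\sigma{20}.$$
Markov's inequality again verifies the hypothesis. When $\sigma=\infty$, the spectral constraint is vacuous in this case and the previous one.

*The set $\mathcal B_0$.* If $\ln(1/\delta)\le2\ln c_0$, then $\Phi(b)\lesssim\|a\|_1$.

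Otherwise, use the distributions from the proof of Lemma 6 with every user in $A$ and one common 1-frame $e_1$. Take $\theta'=e_1/2$, so that every $s_i=1$. By (5),
$$R-\mathcal L\ge\sum_{i,j}\frac{\xi_{ij}}{2m_i}-3\eta U .$$
Apply (F6) with $x_{ij}=1/(2m_i)$ and $t^2=\ln(1/\delta)/(2c_0)$. The vector $y_{ij}=(1\wedge a_ib_i)/\sqrt{2c_0}$ is feasible, since $\|y\|_2^2\le\|b\|_2^2/(2c_0)\le t^2$. Hence, with probability at least $c_0^{-1}\sqrt\delta>\delta$,
$$R-\mathcal L\ge\frac{\Phi(b)}{(2c_0)^{3/2}}-3\eta U .$$
Letting $\eta\to0$ gives $\Phi(b)\lesssim\varepsilon^*$.

This proves 2), and hence $\Gamma\lesssim\varepsilon^*+\|a\|_1$. When $\kappa\sigma^2\ge U$, statement 1) and Theorem 1 give $\varepsilon^*\asymp\Gamma$. ∎
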